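\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,vlined]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\errG}{\mathsf{err}_{\mathrm{GR}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tth}{\tilde{\theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Universal Near-Optimality of the Gaussian Mechanism:\\ One Release for Every Statistic and Every Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
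A common way to share a $d$-dimensional vector under differential privacy is to add Gaussian noise once and leave everything else to post-processing. Balle and Wang asked whether this loses anything against the best private algorithm. We show that under any log-concave prior it loses very little, whatever is being estimated. Draw one sample from the posterior given the noisy vector. For every function of the vector, with values in any separable metric space, evaluating the function at this sample has error within a factor $O(\log d)$ of every $\rho$-zCDP mechanism designed for that function, metric and prior. The two sides use the same $L_2$ sensitivity and the same $\rho \leq 1$, and the function need not be linear or continuous. Against $(\varepsilon,\delta)$-DP mechanisms, the analytic Gaussian mechanism loses a factor $O(\sqrt{\log(1/\delta)})$ for Hilbert-valued functions, which is tight, and at most $d^{o(1)}\sqrt{\log(1/\delta)}$ for arbitrary metrics. Without an assumption on the prior, the loss can be polynomial in $d$.
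\end{abstract}

\section{Introduction}

Many applications of differential privacy (DP) \cite{DMNS} have two stages. A curator publishes a vector with Gaussian noise, and analysts later use it to estimate quantities the curator did not anticipate. Balle and Wang \cite{BW} optimized each stage separately: they calibrated the noise exactly, and they removed part of it with Bayesian and minimax denoisers. They left open whether the two-stage design itself loses accuracy compared with the best private algorithm. There is reason to expect that it does. An algorithm that knows the target can spend its entire privacy budget on that target, while the Gaussian mechanism perturbs all $d$ coordinates. Privacy only forces an algorithm to confuse inputs at distance about $\sigma$, whereas noise of standard deviation $\sigma$ moves the input by $\sigma\sqrt{d}$.

We prove that under a log-concave prior this gap of $\sqrt{d}$ never materializes. One posterior sample, computed from one Gaussian release, is a nearly optimal input for all estimation problems at once. Section~\ref{sec:main} proves this for zero-concentrated DP (zCDP), with a factor $O(\log d)$ and a comparison of the whole error distribution. Log-concave priors include Gaussians, uniform distributions on convex bodies, and the Laplace-type priors behind sparse and total variation denoising. The prior is used only in post-processing, so privacy does not depend on it. Section~\ref{sec:limits} first gives simple examples that explain why the result takes this form.

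Section~\ref{sec:approx} treats $(\varepsilon,\delta)$-DP, where the competing mechanism has no constraint on rare events and a different proof is needed. Besides an unavoidable factor $\sqrt{\log(1/\delta)}$, the analytic Gaussian mechanism loses a constant for Hilbert-valued statistics and at most $d^{o(1)}$ for arbitrary metrics.

Throughout, the competitor must protect every change allowed by the $L_2$ sensitivity, as the Gaussian mechanism does. For sums of bounded vectors we show that this covers algorithms that read the raw data. We make no claim about mechanisms that exploit a sensitivity set much smaller than the Euclidean ball.

\section{Limitations of Release Followed by Post-Processing}\label{sec:limits}

Let $\theta = f(x) \in \R^d$ be the value of a query whose global $L_2$ sensitivity is normalized to $1$. Two vectors are neighbours if $\norm{\theta - \theta'} \leq 1$. A \emph{statistic} is a Borel map $F : \R^d \to \Y$ into a separable metric space $(\Y, D)$, and a \emph{mechanism} $M$ is a Markov kernel from $\R^d$ to $\Y$. We write $P_\theta$ for the law of $M(\theta)$.

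The mechanism is $(\varepsilon,\delta)$-DP if $P_\theta(E) \leq e^\varepsilon P_{\theta'}(E) + \delta$ for all neighbours and all Borel sets $E$. It is $\rho$-zCDP \cite{BS} if, for all neighbours and all $\alpha > 1$, the R\'enyi divergence of order $\alpha$ between $P_\theta$ and $P_{\theta'}$ is at most $\alpha\rho$. Given a prior $\mu$, the error of $M$ is
\[
\err(M) = \left(\E\, D(M(\theta),F(\theta))^2\right)^{1/2} , \qquad \theta \sim \mu .
\]
The prior is \emph{log-concave} if it has a density $e^{-V}$ with $V : \R^d \to \R \cup \{+\infty\}$ convex. The letters $c$ and $C$ denote positive universal constants.

The Gaussian mechanism releases $\hat{y} = \theta + \sigma Z$ with $Z \sim \cN(0,I)$. It is $\rho$-zCDP for $\sigma = 1/\sqrt{2\rho}$. The analytic Gaussian mechanism uses the smallest value $\sigma_{\varepsilon,\delta}$ that gives $(\varepsilon,\delta)$-DP. For $0 \le \varepsilon < 1$ and $0<\delta<1$, Theorems 1 and 2 of \cite{BW} give
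\begin{align}\label{eq:sigma}
\varepsilon\, \sigma_{\varepsilon,\delta} \leq \sqrt{2\log(1.25/\delta)} , \qquad 2\delta\, \sigma_{\varepsilon,\delta} \leq 1 .
\end{align}

We want to know how well a function of $\hat{y}$ can compete with a mechanism built for $F$. The examples in this section use standard arguments. They show that the choice of post-processing matters, that the prior must be restricted, and that $(\varepsilon,\delta)$-DP forces some additional loss.

\subsection{Limitations of Plug-in Denoising}

Take $F(\theta) = \norm{\theta}$. The mechanism $\norm{\theta} + \cN(0,\sigma^2)$ has the same privacy guarantees as $\hat{y}$, and its error is $\sigma$. Under the prior $\cN(0,\sigma^2 I)$, the Bayes denoiser of $\theta$ is $\hat{y}/2$. Comparing second moments shows that both $F(\hat{y})$ and $F(\hat{y}/2)$ have error at least $\sigma\sqrt{d}/4$. Thus the best estimate of $\theta$ can be a poor input to a nonlinear statistic.

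\subsection{Limitations in the Worst Case}

For some priors, no post-processing repairs this example.

\begin{theorem}\label{thm:worst}
Let $F(\theta) = \norm{\theta}$. For every $\sigma > 0$ there is a prior under which every estimator based on $\hat{y}$ has error at least $\sigma d^{1/4}/4$.\footnote{Appendix~\ref{app} contains all proofs.}
\end{theorem}

A guarantee for all statistics with a subpolynomial loss therefore cannot hold for all priors, or in the minimax sense.

\subsection{Limitations under Approximate Differential Privacy}

\begin{theorem}\label{thm:approxlb}
Let $\varepsilon,\delta \in (0,1)$, $\sigma = \sigma_{\varepsilon,\delta}$, $\mu = \cN(0,\sigma^2 I)$ and $F(\theta) = \theta$.
\begin{enumerate}
\item If $d = 1$ and $\delta \leq \min\{\varepsilon^2, 1/100\}$, every estimator based on $\hat{y}$ has error at least $c\sqrt{\log(1/\delta)}/\varepsilon$, while an $(\varepsilon,0)$-DP mechanism has error $\sqrt{2}/\varepsilon$.
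\item In the $L_\infty$ metric, every estimator based on $\hat{y}$ has error at least $c\,\sigma\sqrt{\log d}$, while a $(0,\delta)$-DP mechanism has error at most $\pi/(2\delta)$.
\end{enumerate}
\end{theorem}

So a factor $\sqrt{\log(1/\delta)}$ is necessary already on the real line. For general metrics and fixed $(\varepsilon,\delta)$, the loss must also grow with $d$.

\section{Gaussian Resampling}\label{sec:main}

The post-processing we analyze replaces the posterior mean by a posterior sample $\tth$; see Algorithm~\ref{alg:GR}. An analyst interested in $F$ reports $F(\tth)$. We write
\[
\errG = \left(\E\, D(F(\tth),F(\theta))^2\right)^{1/2} .
\]
The algorithm depends on neither $F$ nor $D$. For $\mu = \cN(0,w^2 I)$ it returns $\beta\hat{y} + \sigma\sqrt{\beta}\,Z'$, where $\beta = w^2/(w^2+\sigma^2)$ and $Z'$ is a fresh standard Gaussian vector. In general the second step is an instance of log-concave sampling \cite{LV}.

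\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Gaussian Resampling}\label{alg:GR}
\KwSty{Public Inputs:} noise level $\sigma$, prior $\mu$ with density $e^{-V}$\;
\KwSty{Private Input:} $\theta = f(x)$\;
Release $\hat{y} = \theta + \cN(0,\sigma^2 I)$\;
Return $\tth$ drawn from the density proportional to $\exp\left(-V(t) - \norm{t - \hat{y}}^2/2\sigma^2\right)$
\end{algorithm}

Given $\hat{y}$, the vectors $\theta$ and $\tth$ are independent draws from the posterior. Our task is thus to show that a statistic which can be estimated privately is nearly constant under the posterior. We begin by reducing to the standard Gaussian measure $\gamma$ on $\R^d$. From now on $G$ and $G'$ are independent with law $\gamma$.

\begin{lemma}\label{lem:path}
Let $\mu$ be log-concave, fix $\hat{y}$, and let $\nu$ be the posterior. Let $\tau > 0$ and $m = \lceil 2\sigma/\tau \rceil$. There are random vectors $\theta_0,\ldots,\theta_m$, each with law $\nu$, such that $\theta_0$ and $\theta_m$ are independent and each pair $(\theta_{j-1},\theta_j)$ has the law of $(S(G),S(G'))$. Here $S : \R^d \to \R^d$ is a random $\tau$-Lipschitz map independent of $(G,G')$.
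\end{lemma}

Composing a mechanism with $S$ gives a mechanism with Gaussian input. The only consequence of zCDP that we need is the following form of the probability preservation inequality \cite{Mir}.

\begin{lemma}\label{lem:harnack}
Let $M$ be $\rho$-zCDP with $0 < \rho \leq 1$, and let $S$ be $\tau$-Lipschitz with $\tau = 1/(4\sqrt{\rho})$. The laws $P_u$ of $M(S(u))$ satisfy, for all $u,v \in \R^d$ and all Borel sets $E$,
\begin{align}\label{eq:H}
\sqrt{\log(1/P_u(E))} \leq \sqrt{\log(1/P_v(E))} + 1 + \norm{u-v}/4 .
\end{align}
\end{lemma}

Together with Gaussian concentration, this forces a mechanism to spread small sets. An event that is likely on inputs of measure $a$ must have overall probability of order at least $\sqrt{a}$.

\begin{lemma}\label{lem:spread}
Assume \eqref{eq:H}, and let $A, A' \subseteq \R^d$ be Borel. If $P_u(E) \geq 1/4$ for every $u \in A$, then
\[
\int_{A'} P_u(E)\, d\gamma(u) \geq e^{-10}\, \gamma(A')^{3/2}\, \gamma(A)^{1/2} .
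\]
\end{lemma}

We apply this to the inputs whose statistic lies in a ball of $\Y$. If the mechanism usually has error at most $s$, then enlarging the radius by $2s$ should raise the measure of these inputs from $a$ to about $\sqrt{a}$. Some ball has measure $e^{-O(d)}$, so $O(\log d)$ enlargements should reach constant measure. The obstacle is that $\sqrt{a}$ can be far smaller than the failure probability, so all of the gain might come from failures. The proof handles this by first discarding inputs and outputs that are mostly involved in failures.

\begin{lemma}\label{lem:flat}
If the laws $P_u$ of a mechanism $M$ satisfy \eqref{eq:H}, then for every statistic $F$ and every $s \geq 0$,
\[
\Pr\left[D(F(G),F(G')) > C \log(2d)\, s\right] \leq C\, \Pr\left[D(M(G),F(G)) > s\right] .
\]
\end{lemma}

Applying Lemma~\ref{lem:flat} along the path of Lemma~\ref{lem:path} gives the main theorem.

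\begin{theorem}[Universality under zCDP]\label{thm:main}
Let $\mu$ be log-concave, $\sigma > 0$, $0 < \rho \leq 1$ and $m = \lceil 8\sigma\sqrt{\rho}\, \rceil$. For every statistic $F$, every $\rho$-zCDP mechanism $M$ and every $s \geq 0$,
\begin{align}\label{eq:main}
\Pr\left[D(F(\tth),F(\theta)) > C m \log(2d)\, s\right] \leq C m\, \Pr\left[D(M(\theta),F(\theta)) > s\right] .
\end{align}
In particular, for $\sigma = 1/\sqrt{2\rho}$, Algorithm~\ref{alg:GR} is itself $\rho$-zCDP, $m = 6$, and
\[
\errG \leq C \log(2d)\, \err(M) .
\]
If $M$ has at most $N$ possible outputs, then $\log(2d)$ can be replaced by $\log\log(8N)$.
\end{theorem}

Taking $s = 0$ in \eqref{eq:main} removes the dimension. For any discrete statistic, such as a ranking, a clustering or a support set, Algorithm~\ref{alg:GR} has an error probability within a universal constant of the best possible at the same $\rho$.

The theorem can also be read as a lower bound. Any bound on the Bayes risk in the Gaussian sequence model, for a log-concave prior and a metric loss, holds for all zCDP mechanisms up to the stated factor.

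\section{Universality under Approximate Differential Privacy}\label{sec:approx}

Does the analytic Gaussian mechanism have the same property among $(\varepsilon,\delta)$-DP mechanisms? The preceding proof compares probabilities as small as $e^{-\Omega(d)}$, which $(\varepsilon,\delta)$-DP does not control. In this section we use only a bound on total variation distance. If $0 < \varepsilon + 2\delta \leq 1$, every $(\varepsilon,\delta)$-DP mechanism satisfies
\begin{align}\label{eq:TV}
\TV(P_\theta,P_{\theta'}) \leq 1/2 \quad \text{whenever} \quad \norm{\theta - \theta'} \leq L_0 := \lfloor 1/(\varepsilon + 2\delta) \rfloor .
\end{align}
In the lemmas below the input is $G \sim \gamma$, the law of $M(u)$ is $P_u$, and $r^2 = \E\, D(M(G),F(G))^2$.

\paragraph{Hilbert-valued statistics.}
For a private mechanism, the variance of the output that is explained by a Gaussian input is controlled by the variance due to its own randomness.

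\begin{lemma}\label{lem:var}
Suppose $\TV(P_u,P_v) \leq \eta \leq 1/2$ whenever $\norm{u-v} \leq 1$. For a bounded Borel function $g : \Y \to \R$ let $\bar{g}(u) = \int g\, dP_u$. Then
\begin{align}\label{eq:var}
\Var(\bar{g}(G)) \leq 648\, \eta\; \E\, \Var_{P_G}(g) .
\end{align}
Consequently, if $\Y$ is a Hilbert space, then $(\E \norm{F(G) - F(G')}^2)^{1/2} \leq 27 r$.
\end{lemma}

\begin{theorem}\label{thm:hilbert}
Let $\mu$ be log-concave, $\sigma > 0$, $\delta > 0$ and $\varepsilon + 2\delta \leq 1$. For every statistic with values in a separable Hilbert space and every $(\varepsilon,\delta)$-DP mechanism $M$,
\[
\errG \leq 27 \left(1 + 4\sigma(\varepsilon + 2\delta)\right) \err(M) .
\]
For $\sigma = \sigma_{\varepsilon,\delta}$ this gives $\errG \leq C\sqrt{\log(1/\delta)}\, \err(M)$.
\end{theorem}

The last bound is tight by Theorem~\ref{thm:approxlb}. Since $\rho$-zCDP implies $(0,\sqrt{\rho/2})$-DP by Pinsker's inequality, the theorem also gives $\errG \leq 135\, \err(M)$ for Hilbert-valued statistics when both sides use the same zCDP parameter $\rho \leq 1/2$.

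\paragraph{Arbitrary metrics.}
A general metric cannot be split into coordinates, so we track mutual information instead. Mutual information with a Gaussian input is an integral of squared Euclidean norms, and \eqref{eq:var} can be applied inside that integral. The result is that two runs of a private mechanism on the same input share only a small part of what each reveals.

\begin{lemma}\label{lem:info}
Let $M$ have finitely many outputs, and suppose $\TV(P_u,P_v) \leq \eta \leq 1/2$ whenever $\norm{u-v} \leq 1$. If $W$ and $W'$ are conditionally independent runs of $M$ on $G$, then
\[
I(W;W') \leq 1296\, \eta\; I(W;G) .
\]
\end{lemma}

Now run $M$, resample the input given the output, and run $M$ again. This at most triples the error and multiplies the information by $O(\eta)$. After enough repetitions the output is almost independent of the input but is still accurate, so $F$ must be nearly constant.

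For this to be efficient, $\eta$ must be very small and the initial information must be bounded. Neither follows directly from \eqref{eq:TV}, which allows discontinuous mechanisms. The next lemma supplies both properties.

\begin{lemma}\label{lem:smooth}
Let $L \geq 4$, and suppose $\TV(P_u,P_v) \leq 1/2$ whenever $\norm{u-v} \leq L$. Let $s \geq 0$ and $R > 0$ satisfy
\[
q := 8\, \Pr[D(M(G),F(G)) > s] + d/R^2 < 1 .
\]
There is a mechanism $M_0$ with at most $(2R+1)^d$ outputs such that $\Pr[D(M_0(G),F(G)) > 4s] \leq q$, and $\TV(M_0(u),M_0(v)) \leq 12/\sqrt{L}$ whenever $\norm{u-v} \leq 1$.
\end{lemma}

Balancing $L$ against the number of repetitions gives the analogue of Lemma~\ref{lem:flat}.

\begin{lemma}\label{lem:flatTV}
Let $k = \lceil \sqrt{\log(2d)}\, \rceil$ and $L = (15552\, e^{6k})^2$. If $\TV(P_u,P_v) \leq 1/2$ whenever $\norm{u-v} \leq L$, then $(\E\, D(F(G),F(G'))^2)^{1/2} \leq 142\, e^{2k} r$.
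\end{lemma}

\begin{theorem}[Universality under $(\varepsilon,\delta)$-DP]\label{thm:approx}
Let $\mu$ be log-concave, $\sigma > 0$, $\delta > 0$ and $\varepsilon + 2\delta \leq 1$. For every statistic and every $(\varepsilon,\delta)$-DP mechanism $M$,
\[
\errG \leq C\, e^{14\sqrt{\log(2d)}} \left(1 + \sigma(\varepsilon + \delta)\right) \err(M) .
\]
For $\sigma = \sigma_{\varepsilon,\delta}$ the factor multiplying $\err(M)$ is at most $d^{o(1)} \sqrt{\log(1/\delta)}$.
\end{theorem}

\paragraph{Algorithms that read the raw data.}
So far the competitor has seen only $\theta$. Now let a dataset $x$ be any finite multiset of vectors in the Euclidean unit ball, let neighbouring datasets differ by adding or removing one vector, and let $f(x)$ be the sum of the vectors.

\begin{theorem}\label{thm:raw}
Let $A$ be an algorithm on such datasets with $\E\, D(A(x),F(f(x)))^2 \leq h(f(x))$ for all $x$, where $h$ is Borel. There is a mechanism $M$ with $\E\, D(M(\theta),F(\theta))^2 \leq h(\theta)$ for all $\theta$. It can be chosen to be $17\rho$-zCDP if $A$ is $\rho$-zCDP with $\rho>0$, and $(0,5(\varepsilon+\delta))$-DP if $A$ is $(\varepsilon,\delta)$-DP with $\delta > 0$.
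\end{theorem}

Hence the bounds on $\errG$ in Theorems~\ref{thm:main}, \ref{thm:hilbert} and \ref{thm:approx} hold, with larger constants, against all private algorithms for vector sums. Here $\err(M)$ is replaced by $(\int h\, d\mu)^{1/2}$, and we require $\rho \leq 1/17$ or $\varepsilon + \delta \leq 1/10$.

\paragraph{Related work.}
Universal optimality originates with Ghosh, Roughgarden and Sundararajan \cite{GRS}. They proved that for a single count, the geometric mechanism followed by post-processing is exactly optimal for all priors and all monotone losses. Fernandes, McIver and Morgan \cite{FMM} gave a continuous one-dimensional version. Brenner and Nissim \cite{BN} showed that exact universal optimality under pure DP already fails for sums and histograms. Our results are approximate and restrict the prior, but they hold in every dimension and for every statistic.

Optimality results for Gaussian noise have focused on estimating the query itself. They cover linear queries up to logarithmic factors \cite{NTZ}, unbiased mean estimation \cite{NT}, and mean squared error in high dimension \cite{DSZ,WBP}. For nonlinear statistics and metric losses, \cite{AD,BSV} analyze mechanisms built for a given target. Posterior inference from private outputs goes back to Williams and McSherry \cite{WM}, and Kim, Park and Jung \cite{KPJ} extend the denoisers of \cite{BW} using empirical Bayes. We know of no earlier result in which a single high-dimensional release competes with tailored mechanisms for all statistics and metrics.

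Several ideas in the proofs have precedents. Lemma~\ref{lem:spread} is a set-spreading inequality in the sense of Ahlswede and G\'acs \cite{AG}, and deriving it from a Harnack inequality and concentration follows F.-Y. Wang \cite{Wang}. Its iteration parallels hypercontractive mixing bounds \cite{DS}. Lemma~\ref{lem:var} is a finite-difference counterpart of Bayesian Cram\'er--Rao bounds \cite{ALPC}. The projection step in Lemma~\ref{lem:info} resembles Courtade's use of maximal correlation \cite{Cou}, and integrating along Gaussian observations is the method of localization schemes \cite{CE}. Averaging over datasets with the same query value, as in Theorem~\ref{thm:raw}, appears in \cite{GRS,BDKT}. Theorem~\ref{thm:worst} is the classical signal detection argument \cite{IS}, and bounded noise for $L_\infty$ error was studied by Dagan and Kur \cite{DK}.

\section{Conclusion and Discussion}

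For an $L_2$-sensitive query with a log-concave prior, a curator gains little from knowing what will be estimated. A single Gaussian release is within a logarithmic factor of every zCDP mechanism on every estimation problem with a metric loss. Among $(\varepsilon,\delta)$-DP mechanisms it is within a subpolynomial factor, apart from the necessary $\sqrt{\log(1/\delta)}$. Together with the examples of Section~\ref{sec:limits}, this answers the question of Balle and Wang for this class of priors, up to the stated factors.

Two gaps remain. We do not know whether the factor $\log d$ in Theorem~\ref{thm:main} is necessary. Under $(\varepsilon,\delta)$-DP, the true dependence on the dimension for general metrics lies between $\sqrt{\log d}$ and $e^{O(\sqrt{\log d})}$. Our constants for general metrics are also very large, so these two theorems describe how the loss scales and are not numerical guarantees at practical sizes.

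\begin{thebibliography}{99}\small

\bibitem{AG} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4, 1976.

\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. \emph{ISIT}, 2019.

\bibitem{AD} H. Asi and J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

\bibitem{BW} B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. \emph{ICML}, 2018.

\bibitem{BDKT} A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar. Unconditional differentially private mechanisms for linear queries. \emph{STOC}, 2012.

\bibitem{BSV} M. Boedihardjo, T. Strohmer and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

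\bibitem{Bor} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30, 1975.

\bibitem{BN} H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. \emph{FOCS}, 2010.

\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

\bibitem{Caf} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 214, 2000.

\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.

\bibitem{Cou} T. Courtade. Monotonicity of entropy and Fisher information: A quick proof via maximal correlation. \emph{Communications in Information and Systems}, 16, 2016.

\bibitem{DK} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. \emph{COLT}, 2022.

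\bibitem{DS} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6, 1996.

\bibitem{DSZ} J. Dong, W. Su and L. Zhang. A central limit theorem for differentially private query answering. \emph{NeurIPS}, 2021.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem{FMM} N. Fernandes, A. McIver and C. Morgan. The Laplace mechanism has optimal utility for differential privacy over continuous queries. \emph{LICS}, 2021.

\bibitem{GRS} A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{STOC}, 2009.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51, 2005.

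\bibitem{IS} Y. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.

\bibitem{KPJ} M. Kim, J. Park and S. Jung. Enhancing differentially private mechanisms via empirical Bayes. arXiv:2606.21107, 2026.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem{Mau} B. Maurey. Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1, 1991.

\bibitem{Mir} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.

\bibitem{NTZ} A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. \emph{STOC}, 2013.

\bibitem{NT} A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

\bibitem{Wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probability Theory and Related Fields}, 109, 1997.

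\bibitem{WBP} Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. \emph{ICML}, 2026. arXiv:2606.08681.

\bibitem{WM} O. Williams and F. McSherry. Probabilistic inference and differential privacy. \emph{NIPS}, 2010.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

Let $\Phi$ be the standard Gaussian CDF and $\cB(y,s)$ the closed ball in $\Y$. For a real random variable $X$ we write $\norm{X}_{2} = (\E X^2)^{1/2}$. We use the following published results.
\begin{enumerate}
\item[(F1)] A probability measure with density $e^{-V}$ with respect to $\cN(a,\sigma^2 I)$, where $V : \R^d \to \R \cup \{+\infty\}$ is convex, is the image of $\gamma$ under a $\sigma$-Lipschitz map \cite{Caf}.
\item[(F2)] For every Borel set $A$ of positive measure, $\int e^{\dist(u,A)^2/4}\, d\gamma(u) \leq 1/\gamma(A)$ \cite{Mau}.
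\item[(F3)] For every Borel set $A$, $\gamma\{u : \dist(u,A) < 1\} \geq \Phi(\Phi^{-1}(\gamma(A)) + 1)$ \cite{Bor}.
\item[(F4)] If $X \in \R^d$ has a finite second moment and $Y_t = \sqrt{t}\, X + Z$ with $Z \sim \gamma$ independent of $X$, then $I(X;Y_T) = \frac12 \int_0^T \E\norm{X - \E[X|Y_t]}^2\, dt$ \cite{GSV}.
\item[(F5)] zCDP parameters add under adaptive composition and are multiplied by $k^2$ for inputs $k$ steps apart. Also, $(\varepsilon,0)$-DP implies $(\varepsilon^2/2)$-zCDP \cite{BS}.
\end{enumerate}

\subsection{Proofs from Section~\ref{sec:limits}}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Let $a = \sigma d^{-1/4}$. With probability $1/2$ take $\theta = 0$, and otherwise take $\theta$ uniform on $\{-a,a\}^d$, so that $\norm{\theta} = \sigma d^{1/4}$. The $\chi^2$ divergence of the law of $\hat{y}$ in the second case from its law in the first is $\cosh(a^2/\sigma^2)^d - 1 \leq e^{1/2} - 1 < 1$. The total variation distance is therefore at most $1/2$, and every test between the two cases errs with probability at least $1/4$. So every estimator of $\norm{\theta}$ is off by at least $\sigma d^{1/4}/2$ with probability at least $1/4$.
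\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approxlb}]
The posterior is $\cN(\hat{y}/2, \sigma^2 I/2)$. By symmetry and convexity, its centre minimizes the expected squared error in any norm. The smallest error is thus $\sigma/\sqrt{2}$ in part 1, and at least $c\,\sigma\sqrt{\log d}$ in part 2.

For part 1, Laplace noise of scale $1/\varepsilon$ has error $\sqrt{2}/\varepsilon$, so it remains to bound $\sigma$ from below. On $E = [1/2 + 2\varepsilon\sigma^2,\infty)$ the density of $\cN(1,\sigma^2)$ is at least $e^{2\varepsilon}$ times that of $\cN(0,\sigma^2)$. The DP inequality for $E$ gives
\[
\delta \geq (1 - e^{-\varepsilon})\, \Pr[\cN(1,\sigma^2) \in E] \geq (\varepsilon/2)\, \Phi(-2\varepsilon\sigma) .
\]
Hence $\Phi(-2\varepsilon\sigma) \leq 2\sqrt{\delta} \leq 1/5$, which implies $\varepsilon\sigma \geq c\sqrt{\log(1/\delta)}$.

For part 2, let $b = \pi/(2\delta)$ and add noise with density $\psi^2$, where $\psi(z) = \prod_i b^{-1/2}\cos(\pi z_i/2b)$ on $[-b,b]^d$ and $\psi = 0$ elsewhere. The $L_\infty$ error is at most $b$. The partial derivatives of $\psi$ are orthogonal in $L^2(\R^d)$, and each has norm $\pi/(2b) = \delta$. Thus $\norm{\psi(\cdot - v) - \psi}_{L^2} \leq \delta\norm{v}$. By Cauchy--Schwarz, this also bounds the total variation distance between the noise and its translate by $v$.
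\end{proof}

\subsection{Proofs from Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
By (F1), $\nu$ is the image of $\gamma$ under a $\sigma$-Lipschitz map $T$. Let $\varphi = \pi/(2m)$ and set
\[
G_j = \cos(j\varphi)\, G + \sin(j\varphi)\, G' , \qquad \theta_j = T(G_j) .
\]
Each $\theta_j$ has law $\nu$, and $\theta_0 = T(G)$ is independent of $\theta_m = T(G')$. The standard Gaussian vectors $G_{j-1}$ and $G_j$ have cross-covariance $\cos(\varphi) I$. So $(\theta_{j-1},\theta_j)$ has the law of $(S(G),S(G'))$, where
\[
S(u) = T\left(\sqrt{\cos\varphi}\; G'' + \sqrt{1 - \cos\varphi}\; u\right)
\]
and $G'' \sim \gamma$ is independent of $(G,G')$. The Lipschitz constant of $S$ is at most $\sigma\varphi/\sqrt{2} \leq 2\sigma/m \leq \tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harnack}]
Let $P$ and $Q$ be the output laws of $M$ on two neighbours. H\"older's inequality gives $P(E) \leq e^{(\alpha-1)\rho}\, Q(E)^{1-1/\alpha}$ for every $\alpha > 1$. Put $\ell = \sqrt{\log(1/Q(E))}$. If $\sqrt{\rho} < \ell < \infty$, then $\alpha = \ell/\sqrt{\rho}$ gives $\log(1/P(E)) \geq (\ell - \sqrt{\rho})^2$. If $\ell = \infty$, then $P(E) = 0$. So in every case
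\[
\sqrt{\log(1/Q(E))} \leq \sqrt{\log(1/P(E))} + \sqrt{\rho} .
\]
The points $S(u)$ and $S(v)$ are joined by at most $1 + \tau\norm{u-v}$ steps between neighbours. Adding the inequalities along these steps proves \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
We may assume $\gamma(A) > 0$. Since $2(1 + \sqrt{\log 4})^2 < 10$, inequality \eqref{eq:H} shows that
\begin{align}\label{eq:H2}
P_v(E) \geq 1/4 \quad \Longrightarrow \quad P_u(E) \geq e^{-10 - \norm{u-v}^2/8} .
\end{align}
Thus $P_u(E) \geq e^{-10 - t(u)^2/8}$ with $t(u) = \dist(u,A)$. By H\"older's inequality and (F2),
\[
\gamma(A') = \int_{A'} e^{-t^2/12}\, e^{t^2/12}\, d\gamma \leq \left(\int_{A'} e^{-t^2/8}\, d\gamma\right)^{2/3} \gamma(A)^{-1/3} .
\]
Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $W = M(G)$ and let $Q$ be its law. Call the event $D(W,F(G)) \leq s$ a \emph{success}, and let $p$ be the probability that it does not occur. If $p > 1/4$ the claim is trivial, so assume $p \leq 1/4$.

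\emph{Step 1: discarding inputs and outputs.} For Borel sets $A \subseteq \R^d$ and $B \subseteq \Y$ define
\[
J(A,B) = \Pr[G \in A,\ W \in B,\ \text{success}] - \gamma(A)/4 - Q(B)/4 .
\]
Then $\sup J \geq J(\R^d,\Y) \geq 1/4$. Let $a_* = e^{-15d}$ and $\zeta = e^{-10}\sqrt{a_*}/8$. Choose $(A^*,B^*)$ with $J(A^*,B^*) \geq \sup J - \zeta$. We may take
\begin{align}\label{eq:in}
A^* = \left\{u : P_u\big(B^* \cap \cB(F(u),s)\big) \geq 1/4\right\} ,
\end{align}
because this set maximizes $J(\cdot,B^*)$. We have $\gamma(A^*) \geq J(A^*,B^*) \geq 1/8$. For every Borel set $B \subseteq B^*$, the inequality $J(A^*,B^* \setminus B) \leq J(A^*,B^*) + \zeta$ reads
\begin{align}\label{eq:out}
\Pr[G \in A^*,\ W \in B,\ \text{success}] \geq Q(B)/4 - \zeta .
\end{align}

\emph{Step 2: a first ball.} By Markov's inequality, $U = \{u \in A^* : \norm{u}^2 \leq 16d\}$ has measure at least $1/16$. For $u \in U$, \eqref{eq:in} and \eqref{eq:H2} give $P_0(\cB(F(u),s)) \geq e^{-10-2d}$. Integrating over $U$ and exchanging the integrals, we find $y^* \in \Y$ with
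\[
\gamma\{u \in A^* : D(F(u),y^*) \leq s\} \geq e^{-10-2d}/16 \geq a_* .
\]

\emph{Step 3: growing the ball.} For $j \geq 0$ let
\[
A_j = \{u \in A^* : D(F(u),y^*) \leq (2j+1)s\} , \qquad B_j = B^* \cap \cB(y^*,(2j+2)s) ,
\]
and put $a_j = \gamma(A_j) \geq a_*$. By \eqref{eq:in} and the triangle inequality, $P_u(B_j) \geq 1/4$ on $A_j$. Lemma~\ref{lem:spread} with $A' = \R^d$ gives $Q(B_j) \geq e^{-10}\sqrt{a_j}$. A success with $G \in A^*$ and $W \in B_j$ implies $G \in A_{j+1}$. So by \eqref{eq:out},
\[
a_{j+1} \geq e^{-10}\sqrt{a_j}/4 - \zeta \geq e^{-10}\sqrt{a_j}/8 \geq e^{-13}\sqrt{a_j} .
\]
By induction, $\log(1/a_j) \leq 26 + 2^{-j}\log(1/a_*)$. Therefore $a_n \geq e^{-27}$ for $n = \lceil \log_2\log(1/a_*) \rceil$.

\emph{Step 4: the remaining inputs.} Let
\begin{align*}
A &= \{u : D(F(u),y^*) > (2n+3)s \ \text{ and } \ P_u(\cB(F(u),s)) \geq 1/4\} , \\
E &= \{y : D(y,y^*) > (2n+2)s\} .
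\end{align*}
Then $P_u(E) \geq 1/4$ on $A$. An output in $E$ on an input in $A_n$ is never a success. Lemma~\ref{lem:spread} with $A' = A_n$ therefore gives
\[
p \geq e^{-10}\, a_n^{3/2}\, \gamma(A)^{1/2} \geq e^{-51}\, \gamma(A) .
\]
By Markov's inequality, the inputs with $P_u(\cB(F(u),s)) < 1/4$ have measure at most $4p/3$. Hence
\[
\Pr[D(F(G),y^*) > (2n+3)s] \leq (e^{51} + 2)\, p .
\]
The same holds for $G'$. The lemma follows from the triangle inequality, since $4n + 6 \leq C\log(2d)$.

If $M$ has at most $N$ outputs, then \eqref{eq:in} shows that for every $u \in A^*$ one of them lies within $s$ of $F(u)$. By the pigeonhole principle, Step 2 then holds with $a_* = 1/(8N)$. Running the proof with this value replaces $\log(2d)$ by $\log\log(8N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\hat{y}$, and let $p_\nu$ be the probability that $D(M(\theta),F(\theta)) > s$ when $\theta$ has the posterior law $\nu$. Use Lemma~\ref{lem:path} with $\tau = 1/(4\sqrt{\rho})$, so that $m = \lceil 8\sigma\sqrt{\rho}\, \rceil$. For each realization of $S$, Lemmas~\ref{lem:harnack} and \ref{lem:flat} apply to $F \circ S$ and $M \circ S$. Since $S(G) \sim \nu$, averaging over $S$ gives
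\[
\Pr[D(F(\theta_{j-1}),F(\theta_j)) > C\log(2d)\, s] \leq C p_\nu , \qquad j = 1,\ldots,m .
\]
A union bound gives $\Pr[D(F(\theta_0),F(\theta_m)) > Cm\log(2d)\, s] \leq Cm\, p_\nu$. The pair $(\theta_0,\theta_m)$ has the conditional law of $(\theta,\tth)$ given $\hat{y}$, and the posteriors average to $\mu$. Averaging over $\hat{y}$ thus proves \eqref{eq:main}. Integrating \eqref{eq:main} against $2s\, ds$ gives the bound on $\errG$. The version with $N$ outputs follows from the last paragraph of the previous proof.
\end{proof}

\subsection{Proofs from Section~\ref{sec:approx}}

We first check \eqref{eq:TV}. For neighbours $\theta,\theta'$ let $t = P_\theta(E) - P_{\theta'}(E)$. Adding the DP inequality for $E$ to the reverse inequality for its complement gives $1 + t \leq e^\varepsilon(1-t) + 2\delta$. Hence $t \leq \tanh(\varepsilon/2) + \delta \leq \varepsilon/2 + \delta$. Summing over $L_0$ steps proves \eqref{eq:TV}.

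\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $b(u) = 2\sqrt{\eta\, \Var_{P_u}(g)}$. We claim that the intervals $[\bar{g} - b, \bar{g} + b]$ at $u$ and at $v$ intersect whenever $\norm{u-v} \leq 1$. Let $\lambda = \min\{P_u,P_v\}$, a measure of mass $1 - t$ with $t \leq \eta$, and let $z = (1-t)^{-1}\int g\, d\lambda$. By Cauchy--Schwarz,
\[
(1-t)\, |z - \bar{g}(u)| = \left|\int (g - \bar{g}(u))\, d(P_u - \lambda)\right| \leq \sqrt{t\, \Var_{P_u}(g)} .
\]
So $|z - \bar{g}(u)| \leq b(u)$. The same holds at $v$, which proves the claim.

Subtract a constant from $g$ so that $0$ is a median of $\bar{g}(G)$. For $x > 0$ the set $\{\bar{g} - b > x\}$ has measure at most $1/2$. By the claim, its $1$-neighbourhood lies in $\{\bar{g} + b > x\}$. Since $\Phi$ is log-concave, $\Phi(a+1)/\Phi(a) \geq 2\Phi(1) > 25/16$ for $a \leq 0$. Thus (F3) gives
\[
\gamma\{\bar{g} + b > x\} \geq \tfrac{25}{16}\, \gamma\{\bar{g} - b > x\} .
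\]
Integrating against $2x\, dx$, we get
\[
\tfrac54 \norm{(\bar{g} - b)_+}_2 \leq \norm{(\bar{g} + b)_+}_2 \leq \norm{(\bar{g} - b)_+}_2 + 2\norm{b}_2 .
\]
All terms are finite, so $\norm{(\bar{g} - b)_+}_2 \leq 8\norm{b}_2$ and $\norm{\bar{g}_+}_2 \leq 9\norm{b}_2$. The same argument applies to $-g$. Hence $\Var(\bar{g}(G)) \leq 162\norm{b}_2^2$, which is \eqref{eq:var}.

For the second statement, suppose first that $F$ and $M$ take values in a bounded interval, and let $g$ be the identity on that interval. Then $r^2 = \E\, \Var_{P_G}(g) + \norm{\bar{g} - F}_2^2$. By \eqref{eq:var} with $\eta \le 1/2$, the standard deviation of $\bar{g}(G)$ is at most $18r$, so that of $F(G)$ is at most $19r$. Therefore $\norm{F(G) - F(G')}_2 \leq 19\sqrt{2}\, r \leq 27r$.

For unbounded real values, clip $F$ and $M$ to $[-n,n]$. This increases neither $r$ nor total variation distances, and Fatou's lemma lets $n \to \infty$. For a Hilbert space, sum the squared inequality over the coordinates in an orthonormal basis.
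\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
Fix $\hat{y}$, and let $r_\nu$ be the error of $M$ under the posterior. Use Lemma~\ref{lem:path} with $\tau = L_0$. Since $L_0 \geq 1/(2(\varepsilon + 2\delta))$, we have $m \leq 1 + 4\sigma(\varepsilon + 2\delta)$. By \eqref{eq:TV}, Lemma~\ref{lem:var} applies to $F \circ S$ and $M \circ S$ for each realization of $S$. Averaging the squared conclusion over $S$ gives $\norm{D(F(\theta_{j-1}),F(\theta_j))}_2 \leq 27 r_\nu$. By Minkowski's inequality, $\norm{D(F(\theta_0),F(\theta_m))}_2 \leq 27 m\, r_\nu$. Squaring and averaging over $\hat{y}$ proves the first bound. The second follows from \eqref{eq:sigma} and $\delta \leq 1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $Y_t = \sqrt{t}\, G + Z$, with $Z \sim \gamma$ independent of $(G,W,W')$. For $K$ equal to $W$, $W'$ or $(W,W')$, define
\[
\xi_t^K = \E[G \mid Y_t,K] - \E[G \mid Y_t] .
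\]
This is the orthogonal projection of $e_t = G - \E[G|Y_t]$ onto the square-integrable functions of $(Y_t,K)$. We have $I(K;Y_T) = I(G;Y_T) - I(G;Y_T|K)$. Applying (F4) to both terms and using Pythagoras' theorem gives $I(K;Y_T) = \frac12\int_0^T \E\norm{\xi_t^K}^2\, dt$. As $T \to \infty$, $Y_T/\sqrt{T} \to G$, so lower semicontinuity of mutual information and data processing give $I(K;Y_T) \to I(K;G)$. Thus
\begin{align}\label{eq:immse}
I(K;G) = \frac12 \int_0^\infty \E\norm{\xi_t^K}^2\, dt .
\end{align}

Fix $t$ and write $\xi = \xi_t^W$ and $\xi' = \xi_t^{W'}$. Since $\xi + \xi'$ is a function of $(Y_t,W,W')$, the projection property gives
\begin{align}\label{eq:proj}
\E\norm{\xi_t^{(W,W')}}^2 \geq 2\, \E\langle e_t, \xi + \xi'\rangle - \E\norm{\xi + \xi'}^2 = 2\, \E\norm{\xi}^2 - 2\, \E\langle \xi,\xi'\rangle .
\end{align}

To bound the last term, condition on $Y_t$. Then $\xi = g(W)$ and $\xi' = g(W')$ for the same function $g$ on a finite set, and $g(W)$ has mean zero. The conditional law of $G$ is Gaussian with covariance $I/(1+t)$, so it is the image of $\gamma$ under a $1$-Lipschitz affine map. Hence \eqref{eq:var} holds under this law for each coordinate $g_i$. As $W$ and $W'$ are independent given $G$ and $Y_t$,
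\[
\E[\langle \xi,\xi'\rangle \mid Y_t] = \sum_{i=1}^d \Var(\bar{g}_i(G) \mid Y_t) \leq 648\,\eta\; \E[\norm{\xi}^2 \mid Y_t] .
\]
Together with \eqref{eq:immse} and \eqref{eq:proj}, this gives $I(W,W';G) \geq (2 - 1296\eta)\, I(W;G)$. Finally, conditional independence gives $I(W;W') = 2I(W;G) - I(W,W';G)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Call $u$ \emph{good} if $\norm{u} \leq R$ and $P_u(\cB(F(u),s)) \geq 7/8$. By Markov's inequality, the good points have measure at least $1 - q > 0$. If $u$ and $v$ are good and $\norm{u-v} \leq L$, then $P_u(\cB(F(v),s)) \geq 3/8$. The balls of radius $s$ around $F(u)$ and $F(v)$ must then meet, so
\begin{align}\label{eq:close}
D(F(u),F(v)) \leq 2s .
\end{align}

\emph{A finite family of output laws.} Let $\Gamma$ be a maximal $1$-separated set of good points. Comparing volumes gives $|\Gamma| \leq (2R+1)^d$. For $v \in \Gamma$, condition $M(v)$ on lying in $\cB(F(v),s)$, and round the result to the nearest point of $F(\Gamma)$, breaking ties in a fixed order. The resulting law $\bar{P}_v$ is supported in $\cB(F(v),2s)$.

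Conditioning changes each law by at most $1/8$ in total variation, and the rounding map does not depend on $v$. So $\TV(\bar{P}_v,\bar{P}_{v'}) \leq 3/4$ when $\norm{v-v'} \leq L$. Let $\psi_v \in \R^{F(\Gamma)}$ be the entrywise square root of $\bar{P}_v$. These are nonnegative unit vectors, and $\sqrt{xy} \geq \min\{x,y\}$ gives
\begin{align}\label{eq:overlap}
\langle \psi_v,\psi_{v'}\rangle \geq 1/4 \quad \text{whenever} \quad \norm{v-v'} \leq L .
\end{align}

\emph{Interpolation.} For $u \in \R^d$, let $w$ minimize
\[
H_u(w) = \Big\| \sum_{v \in \Gamma} w_v \psi_v \Big\|^2 + \frac{8}{L} \sum_{v \in \Gamma} w_v \norm{u-v}
\]
over probability vectors on $\Gamma$, and put $a(u) = \sum_v w_v\psi_v$. Let $w'$ be a minimizer for $u'$. Expanding the quadratic and using first-order optimality gives $H_u(w') - H_u(w) \geq \norm{a(u) - a(u')}^2$. The same holds with the roles exchanged. Adding the two inequalities,
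\[
2\norm{a(u) - a(u')}^2 \leq \frac{8}{L}\sum_v (w'_v - w_v)\big(\norm{u-v} - \norm{u'-v}\big) \leq \frac{16}{L}\norm{u-u'} .
\]
In particular, $a(u)$ does not depend on the choice of minimizer, and it is continuous in $u$.

Let $b(u)$ be the Euclidean projection of $2a(u)$ onto the unit ball. The mechanism $M_0(u)$ outputs $y \in F(\Gamma)$ with probability $b_y(u)^2$, and puts any remaining mass on a fixed point of $F(\Gamma)$. For $\norm{u-u'} \leq 1$,
\[
\TV(M_0(u),M_0(u')) \leq \sum_y |b_y(u)^2 - b_y(u')^2| \leq 2\norm{b(u) - b(u')} \leq 4\sqrt{8/L} \leq 12/\sqrt{L} .
\]

\emph{Accuracy.} By first-order optimality, every $v$ with $w_v > 0$ minimizes $2\langle a(u),\psi_v\rangle + (8/L)\norm{u-v}$ over $\Gamma$. The inner product lies in $[0,1]$, so $\norm{u-v} \leq \dist(u,\Gamma) + L/4$.

If $u$ is good, then $\dist(u,\Gamma) \leq 1 \leq L/4$, so the support of $w$ lies within $L/2$ of $u$. By \eqref{eq:overlap}, $\norm{a(u)}^2 \geq 1/4$. Hence $\norm{b(u)} = 1$ and there is no remaining mass. Every possible output is then within $2s$ of $F(v)$ for some $v$ in the support of $w$, and by \eqref{eq:close} it is within $4s$ of $F(u)$.
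\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flatTV}]
We may assume $r < \infty$. Apply Lemma~\ref{lem:smooth} with $s = 8 \cdot 3^{k/2} r$ and $R^2 = 8 \cdot 3^k d$. Markov's inequality gives $q \leq 3^{-k}/4$. The mechanism $M_0$ satisfies the hypothesis of Lemma~\ref{lem:info} with $\eta = 12/\sqrt{L} = e^{-6k}/1296$. Since $2d \leq e^{k^2}$ and $k \geq 1$,
\[
I(M_0(G);G) \leq d\log(2R+1) \leq 2dR = 2 \cdot 3^{k/2}(2d)^{3/2} \leq e^{3k^2} .
\]

Define $M_{j+1}$ from $M_j$ as follows. On input $u$, compute $W = M_j(u)$. Draw $G_1$ from the conditional law of a standard Gaussian input given that $M_j$ outputs $W$, using $\gamma$ if that output has probability zero. Return a fresh run $W' = M_j(G_1)$. This is a post-processing of $M_j$ with outputs in the same finite set, so it satisfies the hypothesis of Lemma~\ref{lem:info} with the same $\eta$.

When the input is $G$, we have $G_1 \sim \gamma$, and $W$ and $W'$ are conditionally independent runs of $M_j$ on $G_1$. Also $G \to W \to W'$ is a Markov chain. Therefore
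\[
I(M_{j+1}(G);G) \leq I(W';W) \leq e^{-6k}\, I(M_j(G);G) .
\]
Moreover,
\[
D(W',F(G)) \leq D(W',F(G_1)) + D(F(G_1),W) + D(W,F(G)) ,
\]
and each term on the right has the law of $D(M_j(G),F(G))$. After $k$ steps we obtain
\[
I(M_k(G);G) \leq e^{-3k^2} \leq 1/8 , \qquad \Pr[D(M_k(G),F(G)) > t] \leq 3^k q \leq 1/4 ,
\]
where $t = 4 \cdot 3^k s = 32 \cdot 3^{3k/2} r$. By Pinsker's inequality, the law of $(G,M_k(G))$ is within $1/4$ in total variation of the product of its marginals. Hence there is a point $y^*$ with $\Pr[D(F(G),y^*) \leq t] \geq 1/2$.

Let $\phi(u) = D(F(u),y^*)$. The real-valued mechanism $D(M(u),y^*)$ estimates $\phi$ with error at most $r$, so Lemma~\ref{lem:var} gives $\norm{\phi(G) - \phi(G')}_2 \leq 27r$. Restricting to the event $\phi(G') \leq t$ gives $\norm{(\phi(G) - t)_+}_2 \leq 27\sqrt{2}\, r \leq 39r$. Finally,
\[
\norm{D(F(G),F(G'))}_2 \leq 2\norm{\phi(G)}_2 \leq 2(t + 39r) \leq 142\, e^{2k} r . \qedhere
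\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $k$ and $L$ be as in Lemma~\ref{lem:flatTV}, and use Lemma~\ref{lem:path} with $\tau = L_0/L$. Then $m \leq L(1 + 4\sigma(\varepsilon + 2\delta))$. By \eqref{eq:TV}, Lemma~\ref{lem:flatTV} applies to $F \circ S$ and $M \circ S$. Averaging and summing along the path as in the proof of Theorem~\ref{thm:hilbert} gives $\errG \leq 142\, e^{2k} m\, \err(M)$. The claims follow from $L = 15552^2 e^{12k}$, $k \leq \sqrt{\log(2d)} + 1$ and \eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:raw}]
Let $\Lambda = (2\sqrt{d})^{-1}\Z^d$. Coordinatewise rounding to $\Lambda$ moves a vector by at most $1/4$. Let $U$ contain one vector from each pair $\pm u$ of nonzero points of $\Lambda$ in the unit ball. This finite set generates $\Lambda$. Each $n \in \Z^U$ describes a dataset with $|n_u|$ copies of $\mathrm{sign}(n_u)\, u$. Changing one entry of $n$ by $1$ adds or removes one record.

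Fix $\beta > 0$. On input $\theta$, let $z$ be its rounding, and draw $n$ from $\{n : \sum_u n_u u = z\}$ with probability $w_z(n)$ proportional to $e^{-\beta\norm{n}_1}$. Add the record $\theta - z$ to the dataset described by $n$, and run $A$. This defines $M$. The dataset has sum $\theta$, so the accuracy claim holds.

Let $\theta'$ be a neighbour of $\theta$ with rounding $z'$. Then $v = z' - z$ has norm at most $3/2$. If $u_1$ is the rounding of $v/2$ and $u_2 = v - u_1$, then $u_1$ and $u_2$ are points of $\Lambda$ in the unit ball. So there is $\kappa \in \Z^U$ with $\norm{\kappa}_1 \leq 2$ such that $n \mapsto n + \kappa$ maps the support of $w_z$ bijectively onto that of $w_{z'}$. Both the weights and their normalizing constants change by a factor of at most $e^{2\beta}$, so
\[
e^{-4\beta} \leq w_z(n)/w_{z'}(n+\kappa) \leq e^{4\beta} .
\]
The datasets built from $(\theta,n)$ and $(\theta',n+\kappa)$ differ by at most four additions or removals.

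If $A$ is $\rho$-zCDP, then (F5) shows that $M$ is $(8\beta^2 + 16\rho)$-zCDP, and we take $\beta = \sqrt{\rho/8}$. If $A$ is $(\varepsilon,\delta)$-DP, the total variation bound at the start of this subsection gives $\TV(M(\theta),M(\theta')) \leq 2\beta + 4(\varepsilon/2 + \delta)$, and we take $\beta = (\varepsilon + \delta)/2$.
\end{proof}

\end{document}
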